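# Sharp Bounds and Nowhere Monotonicity for Information Cascades with Random Arrivals

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study Bayesian observational learning when an agent arrives in each time slot with probability $a$, only purchases are recorded, and indifferent agents follow their own signals. Le, Subramanian and Berry showed that the wrong cascade probability is not monotone in $a$. In their model (symmetric binary signals of quality $p$, an even prior and price $1/2$) we find its exact infimum and supremum over all $a\in(0,1]$, for every $p$. For a good item, the best case is approached as $a\uparrow1$ and the worst as $a\downarrow 1/(1+\sqrt{p(1-p)})$. For a bad item, random arrivals can improve on $a=1$ if and only if $p<(5+\sqrt5)/10$, and the worst case is the supremum of an explicit sequence. Averaged over the two states, the worst case is the limit $a\downarrow0$. We also strengthen non-monotonicity. For any informative, non-revealing binary signals, and any prior and price at which the first agent follows her signal, the wrong cascade probability, the expected time until a cascade and the long-run pay-off are monotone on no interval of arrival probabilities.**

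## I. Introduction

An on-line store usually shows its sales but not the visits that ended without a sale. A customer who sees a quiet period cannot tell whether others rejected the item or nobody looked at it. This is a variant of Bayesian observational learning [1], [2], in which agents combine a private signal with a public record of actions. Once the record outweighs any one signal, an *information cascade* begins, and it may settle on the wrong action.

Learning with one hidden action was studied by Guarino, Harmgart and Huck [3] and, with random arrivals, by Herrera and Hörner [4]. We start from the discrete-time model of Le, Subramanian and Berry [5]. There an agent arrives with probability $a$, and an empty slot carries a fraction $y=y(a)$ of the weight of a purchase. They showed that neither the wrong cascade probability nor the expected time until a cascade is monotone in $a$. They gave closed forms for $y=1/l$ and $y=(l-1)/l$, and found that wrong cascades can outnumber correct ones when signals are weak.

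The closest later work is by Poojary and Berry [6]. Their model with a fraction $\epsilon$ of fake buyers becomes that of [5] on setting $a=1-\epsilon$ and exchanging the two actions and the two states. They derived an infinite recursion for the cascade probability, its one-sided limits at $y=1/n$, and its limit as $y\to0$. They also observed in a plot, for $p=0.7$, that there are infinitely many discontinuities between consecutive points $y=1/n$, and that the extreme values nevertheless occur at the two ends. For asymmetric signals with all actions observed, Wu, Poojary and Berry [7] gave closed forms at rational step ratios and noted a discontinuity at each of them.

These results evaluate the cascade probability at given points. Bounding it over all $a$ is harder, because a smooth trend in one direction competes with a dense set of jumps in the other. We know of no earlier solution, and we prove the following.

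- In the model of [5], the extremes between consecutive points $y=1/n$ occur at the ends, for every $p$ and both states (Theorem 1). This proves the observation in [6].
- In the same model we find the extremes over all $a$, for each state (Theorem 2) and on average (Theorem 3). They give the exact signal qualities below which wrong cascades can dominate (Corollary 1).
- Non-monotonicity holds on every interval of arrival probabilities. This remains true for asymmetric binary signals and other priors and prices, provided the first agent follows her signal (Theorem 4).

Section II gives the model and Section III its basic properties. Section IV contains the results and Section V concludes. Two calculus lemmas are proved in the appendices.

## II. Model

An item has value $V\in\{G,B\}$, with $\mathbb P(V=G)=\gamma\in(0,1)$. In each slot an agent arrives independently with probability $a\in(0,1]$. She either buys ($Y$) or does not ($N$). Buying costs $C\in(0,1)$ and yields $1$ if $V=G$ and $0$ if $V=B$. Not buying pays $0$.

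Each agent has a private signal, high or low. Given $V$, the signals are independent and are high with probability $s_V$, where $0<s_B<s_G<1$. The public record of a slot is $Y$ after a purchase and $E$ (empty) otherwise. Agents maximize their expected pay-off and follow their signals when indifferent. We assume that an agent in the first slot follows her signal.

We call this the *general model*. The *standard model* is that of [5]:
$$\gamma=C=\tfrac12,\qquad s_G=p\in(\tfrac12,1),\qquad s_B=q=1-p.$$

Let $\tau$ be the number of slots until a cascade, and let $P_V(a)$ be the probability of an $N$ cascade given $V$. The wrong cascade probability is $P_G$ for a good item and $1-P_B$ for a bad one. The expected pay-off of an agent who acts after the cascade has begun is
$$W=\gamma(1-C)(1-P_G)-(1-\gamma)C(1-P_B).$$

## III. Model Properties and Bayesian Updates

### A. The public belief as a random walk

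Put $\rho=s_G/s_B$ and
$$y(a)=\log_\rho\frac{1-as_B}{1-as_G},\qquad \bar y=y(1),\qquad h_0=\log_\rho\frac{\gamma(1-C)}{(1-\gamma)C}.$$
The function $y$ is smooth, with $y(0)=0$ and $y'>0$. Let $h_i$ be $h_0$ plus the base-$\rho$ log-likelihood ratio of $G$ to $B$ for the first $i$ slots.

A high signal adds $1$ to this statistic and a low signal subtracts $\bar y$. Buying is strictly optimal when the total is positive. So, as in [5, Lemma 1], an agent follows her signal exactly when $h_i\in[-1,\bar y]$. By assumption, $h_0$ lies in this strip.

Inside the strip, the record is $Y$ with probability $\alpha=as_V$, which raises $h_i$ by $1$. It is $E$ with probability $\beta=1-\alpha$, which lowers $h_i$ by $y$. Exit above gives a permanent $Y$ cascade, and exit below gives a permanent $N$ cascade.

We drive the walk by an infinite i.i.d. sequence of letters $Y,E$ and treat $\alpha\in(0,1)$ and $y\in(0,\bar y]$ as free parameters. If $F(\alpha,y)$ is the probability of exit below, then $P_V(a)=F(as_V,y(a))$.

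**Lemma 1.** *In the general model:*

1) *The time $\tau$ has an exponential tail, uniformly in $y$ and locally uniformly in $\alpha$. Both $F$ and $\mathbb E\tau$ are continuous in $\alpha$, uniformly in $y$.*
2) *A sequence that gives an $N$ cascade still does so if $y$ is raised or some letters $Y$ are changed to $E$.*
3) *If $j,m\ge0$ are integers and $h_0+j-my\in[-1,\bar y]$, some history with $j$ purchases and $m$ empty slots stays in the strip throughout.*

*Proof.* 1) For every $y$, the walk has exited by the end of the first run of $\lfloor\bar y\rfloor+2$ purchases. This gives the tail bound, and truncating at a fixed time gives the continuity.

2) The new walk lies below the old one at all times.

3) This is clear if $j=0$ or $m=0$. Otherwise take the last letter to be $Y$ if the endpoint is nonnegative, and $E$ if it is negative. The preceding point is then in the strip, and we use induction. ∎

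### B. Histories that end in a cascade

From here through Section IV-B we work in the standard model, where $h_0=0$, $\bar y=1$ and $\rho=p/q$. Write $t=1/y\ge1$. Let $r_j$ be the number of integers in $[(j-1)t,jt]$, and put
$$R_0=1,\qquad R_j=r_1\cdots r_j,\qquad m_j=\lfloor jt\rfloor+1.$$

**Lemma 2.** *For every $t\ge1$,*
$$F=\sum_{j\ge0}R_j\alpha^j\beta^{m_{j+1}},\qquad \alpha\,\mathbb E\tau=1-2F+\sum_{j\ge0}R_j\alpha^j\beta^{\lceil jt\rceil}.\tag{1}$$
*If $y=k/l$, each series equals the sum of its first $k$ terms divided by $1-R_k\alpha^k\beta^l$.*

*Proof.* Let $T_i$ count the empty slots before the $i$th purchase. At that purchase the walk moves from $i-1-T_i/t$ to $i-T_i/t$. So it stays in the strip through the $j$th purchase exactly when $T_i\in[(i-1)t,it]$ for all $i\le j$.

Every such choice of integers is nondecreasing, so there are $R_j$ such histories. Each extends in one way to an $N$ cascade with $j$ purchases, and this extension has $m_{j+1}$ empty slots. This proves the first formula.

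Similarly, the walk survives its $(j+1)$st purchase with probability $R_j\alpha^j(\beta^{\lceil jt\rceil}-\beta^{m_{j+1}})$. Summing over $j$, and adding $1-F$ for a purchase that starts a cascade, gives the expected number of purchases up to $\tau$. By Wald's identity this is $\alpha\mathbb E\tau$.

For $y=k/l$, use $r_{j+k}=r_j$ and $kt=l$. ∎

For irrational $t$, the first series is the recursion of [6] written out, and summation over a period appears in [7]. The rational case covers all the values of $y$ in Propositions 1–4 of [5].

### C. How the purchase probability depends on $t$

Fix $p$ and $V$, and regard $a$, $\alpha$ and $\beta$ as functions of $t$. A prime now denotes the derivative in $t$. Let $\lambda=\log\rho$ if $V=G$ and $\lambda=-\log\rho$ if $V=B$. Define
$$\Psi(s)=\frac{s}{1-e^{-s}},\qquad \psi=\Psi(\lambda y),\qquad \mu=(t+1)\alpha,\qquad b=-\log\beta.$$

**Lemma 3.** *We have*
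$$\mu\psi=\Psi(\lambda(1+y)),\qquad b=\int_0^y\frac{\Psi(\lambda(1+s))}{1+s}\,ds,\qquad (\log\beta)'=\frac{\alpha\psi}{t},\qquad \psi\ge\mu^{1/t}.$$
*If $V=B$, then $\mu<1$ and $\psi<1$.*

*Proof.* In either state $\alpha e^{-\lambda}+\beta e^{\lambda y}=1$. Hence
$$\alpha=\frac{1-e^{-\lambda y}}{1-e^{-\lambda(1+y)}},\qquad \beta=\frac{e^\lambda-1}{e^{\lambda(1+y)}-1},$$
and the three identities follow by substitution and differentiation.

Since $1/\Psi(s)=\int_0^1e^{-su}du$, the function $\log\Psi$ is increasing and concave, and it vanishes at $0$. As $\lambda(1+y)=(t+1)\lambda y$, concavity gives $\mu\psi\le\psi^{t+1}$. Monotonicity gives the last assertion. ∎

## IV. Analysis and Results

### A. Probability of wrong cascades

For real $r\ge1$, define the following functions of $\alpha$:
$$c_r=r\alpha\beta^r,\qquad u_r=\frac{\beta^r}{1-c_r},\qquad v_r=\frac{\beta^{r+1}(1+\alpha\beta^r)}{1-c_r}.$$
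Maximizing over $\alpha$ shows that
$$c_r<(r+1)\alpha\beta^r\le\left(\frac r{r+1}\right)^r\le\frac12.\tag{2}$$
Both $u_r$ and $v_r$ decrease in $\alpha$, because
$$\frac{\partial u_r}{\partial\log\beta}=\frac{r\beta^r(1-\beta^{r+1})}{(1-c_r)^2},\qquad \frac{\partial v_r}{\partial\log\beta}=\frac{(r+1)\beta^{r+1}\,[1-\beta^{r+1}+\alpha\beta^r(1-c_r)]}{(1-c_r)^2}.\tag{3}$$
For an integer $n\ge1$, direct calculation gives
$$\Delta:=v_n-u_{n+1}=c_{n+1}(u_n-u_{n+1})=\frac{c_{n+1}\alpha\beta^n(1-\beta^{n+1})}{(1-c_n)(1-c_{n+1})}>0.\tag{4}$$

The next lemma controls the combined effect of all the jumps between two integer values of $t$.

**Lemma 4.** *If $t=n+\theta$ with $0<\theta<1$, then $F=u_{n+1}+\omega\Delta$, where*
$$\max\{0,1-2\theta\}\le\omega\le\min\{1,2-2\theta\}.\tag{5}$$

*Proof.* For fixed $\alpha$, the function $F$ is monotone in $t$ by Lemma 1, and the bounds are continuous in $\theta$. We may therefore assume that $t$ is irrational. Then $r_1=m_1=n+1$ and
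$$r_j=m_j-m_{j-1}=n+\lfloor j\theta\rfloor-\lfloor(j-1)\theta\rfloor\qquad(j\ge2).$$
With $\pi_0=1$ and $\pi_j=c_{r_1}\cdots c_{r_j}$, formula (1) becomes $F=\sum_{j\ge1}(\pi_{j-1}-\pi_j)u_{r_j}$. The weights sum to $1$, and $\pi_1=c_{n+1}$. By (4),
$$\omega=\sum_{j\ge2:\ r_j=n}\frac{\pi_{j-1}-\pi_j}{\pi_1},\qquad 1-\omega=\sum_{j\ge2:\ r_j=n+1}\frac{\pi_{j-1}-\pi_j}{\pi_1}.$$
If $J$ is the first index in either sum, then (2) bounds that sum by $\pi_{J-1}/\pi_1\le2^{2-J}\le2/J$. In the first sum $\lfloor J\theta\rfloor=J-2$, so $1/J<1-\theta$. In the second $\lfloor J\theta\rfloor=1$, so $1/J\le\theta$. ∎

The smooth trend is strong enough to offset the slope $-2$ in (5).

**Lemma 5.** *For every $p$, both states and all $t\in[n,n+1]$, we have $u_{n+1}'>2\Delta$ and $v_n'>2\Delta$.*

*Proof.* See Appendix A. ∎

Let $U_V(t)$ and $L_V(t)$ denote $u_t$ and $v_t$ evaluated at $\alpha=\alpha(t)$. Let $a_n$ be the arrival probability at which $t=n$. Thus $a_1=1$, $a_2=1/(1+\sqrt{pq})$ and $a_n\downarrow0$.

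**Theorem 1.** *In the standard model, for every $p$, both states and every integer $n\ge1$,*
$$L_V(n)<P_V(a)<U_V(n+1)\qquad\text{for }a_{n+1}<a<a_n.$$
*The lower bound is the limit as $a\uparrow a_n$, and the upper bound is the limit as $a\downarrow a_{n+1}$. Moreover, $L_V(n)<P_V(a_n)<U_V(n)$.*

*Proof.* Let $\omega(t)$ be either bound in (5), and put $f=(1-\omega)u_{n+1}+\omega v_n$. This function is continuous on $[n,n+1]$, with end values $L_V(n)$ and $U_V(n+1)$. Except at the midpoint, Lemma 5 gives
$$f'\ge(1-\omega)u_{n+1}'+\omega v_n'-2\Delta>0.$$
By Lemma 4, $P_V$ thus lies between two strictly increasing continuous functions of $t$ with the same end values. This proves the bounds and the limits.

At $t=n$, Lemma 2 gives $P_V=\beta^{n+1}/(1-(n+1)z)$ with $z=\alpha\beta^n$. The last two inequalities reduce to $(n+1)z^2>0$ and $\beta^n(1+n\alpha)<1$, both of which hold. ∎

The two limits agree with those computed in [6]. To compare different intervals we need one more lemma.

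**Lemma 6.** *We have $U_G=U_B/\rho$. On $[1,\infty)$, the function $U_B$ is strictly decreasing and $L_G$ is strictly increasing.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *In the standard model, put*
$$x=\sqrt{p/q},\qquad K=x+x^2,\qquad U^*=\left[1+\frac{3K+1}{K^2(K+1)}\right]^{-1}.$$

1) *For all $a\in(0,1]$,*
$$q^2\,\frac{1+pq}{1-pq}<P_G(a)<\frac qp\,U^*.$$
*These bounds are the limits as $a\uparrow1$ and as $a\downarrow a_2$, respectively.*

2) *For all $a\in(0,1)$ we have $P_B(a)<U^*$, and this bound is the limit as $a\downarrow a_2$. Also,*
$$P_B(1)=\frac{p^2}{p^2+q^2},\qquad \inf_{0<a\le1}P_B(a)=\inf_{n\in\{1,2,\dots\}}L_B(n).$$

*Proof.* At $t=2$ and $V=B$ we have $\alpha=1/(1+K)$, which gives $U_B(2)=U^*$. Also $L_G(1)=q^2(1+pq)/(1-pq)$. Lemma 2 gives the stated value of $P_B(1)$, as well as $P_G(1)=1/(1+\rho^2)$.

Theorem 1 and Lemma 6 now give every claim except the upper bound on $P_G(1)$. For that bound, $K>2$ implies $U^*>1/2$, so $P_G(1)<1/(2\rho)<U^*/\rho$. ∎

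For a good item, [5] showed that lowering $a$ slightly from $1$ helps. Part 1 shows that no arrival probability does better than this limit. In the model of [6], it also shows that fake agents promoting a bad item approach their highest success probability as their fraction rises to $\sqrt{pq}/(1+\sqrt{pq})$.

**Corollary 1.** *In the standard model:*

1) *For a bad item, some $a<1$ gives a lower wrong cascade probability than $a=1$ if and only if $p<(5+\sqrt5)/10\approx0.724$.*
2) *For a good item, some $a$ makes a wrong cascade more likely than a correct one if and only if $p<p_G^*\approx0.600$. Here $p_G^*$ is the root in $(\frac12,1)$ of $2(1-\alpha)^2(1+\alpha)=1$, with $\alpha=p/(1+\sqrt{pq})$.*
3) *For a bad item, the corresponding condition is $p<p_B^*\approx0.549$, where $p_B^*$ is the root in $(\frac12,1)$ of $2p^2(1+pq)=1-pq$.*
4) *The supremum of the wrong cascade probability over $a$, $p$ and $V$ is $12/19$.*

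*Proof.* 1) The inequality $U^*>p^2/(p^2+q^2)$ rearranges to $(x^2-x-1)(2x^2+2x+1)<0$. This says that $x<(1+\sqrt5)/2$, which is the stated condition.

2) By Theorem 2, $\sup_aP_G$ is $u_2$ evaluated at $\alpha=pa_2=x^2/(1+K)$. This $\alpha$ increases from $1/3$ to $1$ with $p$, so $u_2$ decreases from $12/19$ to $0$. The stated equation is $u_2=1/2$.

3) By (3), $L_B(1)=p^2(1+pq)/(1-pq)$ increases from $5/12$ to $1$ with $p$. It equals $1/2$ at $p_B^*>0.54$. So it suffices to show that $L_B(n)>1/2$ when $n\ge2$ and $p\ge0.54$.

For $n=2$ we have $\alpha=1/(1+K)<0.31$, and $v_2>0.53$ at $\alpha=0.31$. For $n\ge3$ and any $p$, Lemma 3 gives $\alpha<1/(n+1)$, so
$$L_B(n)>\frac{c(1+c/n)}{1-c},\qquad c=\left(\frac n{n+1}\right)^{n+1}.$$
The right side exceeds $0.51$ for $n=3,4$. For $n\ge5$ it exceeds $1/2$, since $c\ge(5/6)^6>1/3$.

4) For $V=G$, the supremum is $12/19$ by the proof of part 2. For $V=B$ and every $p$, we have $L_B(1)>5/12$ and $L_B(n)>1/2$ for $n\ge3$. Also $L_B(2)>248/513$, since $\alpha<1/3$. Hence $1-P_B<7/12<12/19$. ∎

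### B. Average probability of a wrong cascade

Let $P_{\rm err}=(P_G+1-P_B)/2$. Its extremes do not follow from Theorem 2, since $P_G$ and $P_B$ enter with opposite signs.

**Theorem 3.** *In the standard model, let $\kappa=(\log\rho)/(\rho-1)$. For all $a\in(0,1]$,*
$$\frac{q^2}{p^2+q^2}\le P_{\rm err}(a)<\frac12-\frac{p-q}{2p\,(e^\kappa-\kappa)}.$$
*The lower bound is attained only at $a=1$. The upper bound is the limit as $a\downarrow0$.*

*Proof.* Given the history at time $\tau$, the cascade is wrong with probability $1/(1+\rho^{|h_\tau|})$, and $|h_\tau|\le2$. If $a=1$, then $|h_\tau|=2$ always. If $a<1$, every $N$ cascade has $|h_\tau|\le1+y<2$. This settles the lower bound.

For the upper bound, use subscripts to indicate the state. Since $\alpha_G/\alpha_B=(\beta_B/\beta_G)^t=\rho$, the number $z=\alpha\beta^t$ is the same in both states. With $g(s)=\beta_B^s-\beta_G^s$, Lemma 2 gives
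$$P_B-P_G=\sum_{j\ge0}R_jz^j\,g(m_{j+1}-jt).$$
The function $g$ first increases and then decreases, and $g(t)-g(t+1)=z-z=0$. Every argument $m_{j+1}-jt$ lies in $[t,t+1]$. Hence $P_B-P_G\ge g(t)S$, where $S=\sum_jR_jz^j$.

Next,
$$(1-tz)S=1+z\sum_{j\ge0}R_jz^j(r_{j+1}-t).$$
The terms $R_jz^j$ decrease geometrically, because $r_jz\le(t+1)z\le1/2$ by (2). The partial sums of $r_j-t$ are positive, because $r_1+\dots+r_j\ge m_j>jt$. Summation by parts gives $(1-tz)S\ge1$. Therefore
$$P_B-P_G\ge\frac{g(t)}{1-tz}=\frac{p-q}{p}\,U_B(t).$$

As $t\to\infty$ we have $t\alpha_B\to\kappa$. By Lemma 6, $U_B(t)$ decreases strictly to $1/(e^\kappa-\kappa)$, which proves the upper bound. Finally, $L_V(n)/U_V(n)\to1$, so Theorem 1 gives $P_V(a)\to\lim_{t\to\infty}U_V(t)$ as $a\downarrow0$. The bound is therefore the limit. ∎

### C. Nowhere monotonicity and the expected time until a cascade

We now return to the general model.

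**Theorem 4.** *In the general model, for each state $V$:*

1) *The function $P_V$ jumps upward at a dense set of arrival probabilities, while for almost every $a$,*
$$\limsup_{\tilde a\to a}\frac{P_V(\tilde a)-P_V(a)}{\tilde a-a}<0.$$
*Hence the wrong cascade probability is monotone on no interval, even after any set of measure zero is deleted.*

2) *Neither $\mathbb E[\tau\mid V]$ nor $W$ is monotone on any interval.*

*Proof.* Call $\hat y\in(0,\bar y)$ a *lower resonance* if $h_0+j-m\hat y=-1$ for some integers $j\ge0$, $m\ge1$. Call it an *upper resonance* if the same holds with $\bar y$ in place of $-1$. We call $j+m$ an order of the resonance. Each type is dense. By Lemma 1, some history $H_0$ reaches the boundary point in question without leaving the strip. Define $\hat a$ by $y(\hat a)=\hat y$.

1) Let $\hat y$ be a lower resonance. The history $H_0$ followed by $\lfloor\bar y\rfloor+2$ purchases gives a $Y$ cascade at $\hat y$ and an $N$ cascade at every $y>\hat y$. It has positive probability, so Lemma 1 gives
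$$\liminf_{a\downarrow\hat a}P_V(a)>P_V(\hat a)\ge\limsup_{a\uparrow\hat a}P_V(a).$$

There are $O(k^2)$ resonances of order at most $k$. By the Borel–Cantelli lemma, almost every $y$ is at distance more than $k^{-4}$ from all of them, for all large $k$. Fix such a $y$. If $|\tilde y-y|\le k^{-4}$, the walks with parameters $y$ and $\tilde y$ make the same exit decisions up to time $k$. The exponential tail of $\tau$ then gives
$$F(\alpha,\tilde y)-F(\alpha,y)=o(|\tilde y-y|),\tag{6}$$
locally uniformly in $\alpha$.

Let $i=\lfloor\bar y-h_0\rfloor$. Then $Y^{i+1}$ gives a $Y$ cascade, while $Y^iE^m$ gives an $N$ cascade for some $m\ge1$. Couple the walks for $\alpha_1<\alpha_2$ through common uniform random variables. Consider the event that the first sequence begins with $Y^iE^m$ and the second with $Y^{i+1}E^{m-1}$. Together with Lemma 1, it shows that
$$F(\alpha_1,y)-F(\alpha_2,y)\ge\alpha_1^i(\alpha_2-\alpha_1)(1-\alpha_2)^{m-1}.$$
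Combining this with (6), the upper limit in the statement is at most $-s_V\alpha^i\beta^{m-1}<0$.

On any interval with a null set removed, the jumps prevent $P_V$ from being nonincreasing. The negative difference quotients prevent it from being nondecreasing.

2) We show that each quantity is strictly smaller just to the right of a lower resonance, and just to the left of an upper resonance, than at the resonance itself. Density then gives the claim. By Lemma 1, we may freeze the letter probabilities at their values for $\hat a$ when taking these limits.

On any fixed sequence, the walk for $\hat y$ is strictly outside the strip at time $\tau(\hat y)$. So $\tau(y)\le\tau(\hat y)$ for all $y$ close enough to $\hat y$. On sequences beginning with $H_0$, and for $y$ on the stated side, $\tau(y)\le j+m<\tau(\hat y)$. All these times are bounded by the integrable waiting time in the proof of Lemma 1. The reverse Fatou lemma gives the strict drop in $\mathbb E[\tau\mid V]$.

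For a history $H$ that ends at the start of a cascade at $\hat a$, let
$$\phi(H)=\gamma(1-C)\,\mathbb P(H\mid G)-(1-\gamma)C\,\mathbb P(H\mid B).$$
This has the sign of $h_\tau$, and
$$W(\hat a)=\sum_{H:\ Y\text{ cascade}}|\phi(H)|=\gamma-C+\sum_{H:\ N\text{ cascade}}|\phi(H)|.$$
In the limit $y\downarrow\hat y$, the first sum gains no terms. It loses exactly the histories that visit $-1$ after at least one empty slot, and at a lower resonance such histories exist. In the limit $y\uparrow\hat y$, the second sum likewise loses exactly the histories that visit $\bar y$ after at least one empty slot. These exist at an upper resonance. In both cases $W$ drops strictly. ∎

Part 2 uses the values at the resonances themselves, where the tie-breaking rule matters. We do not claim that it survives the deletion of a null set.

## V. Conclusions and Future Work

With random arrivals, the wrong cascade probability rises and falls within every interval of arrival probabilities. In the standard model its extremes can nevertheless be found exactly, as can the signal qualities below which wrong cascades can dominate. The worst case for a bad item is $1-\inf_nL_B(n)$, and we have not determined which $n$, if any, attains this infimum for each $p$. It would also be of interest to extend Theorems 1–3 to the general model, and Theorem 4 to signals with more than two values.

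## Appendix A: Proof of Lemma 5

Put $z=\alpha\beta^n$, $w=1-\beta^{n+1}$, $\nu=(n+1)\alpha$ and
$$\sigma=\frac{1-c_{n+1}}{1-c_n}=1+\frac{z(\nu-1)}{1-nz}.$$
By (3), (4) and Lemma 3,
$$\frac{u_{n+1}'}{2\Delta}=\frac{\psi}{2tz\sigma}\left[\frac{1-\beta^{n+2}}{w}\right],\qquad \frac{v_n'}{2\Delta}=\frac{\psi}{2tz}\left[\sigma+\frac{z(1-c_{n+1})}{w}\right].$$
The first bracket exceeds $1$, and so does the second when $\nu\ge1$. When $\nu<1$, the second exceeds $1$ because
$$w(1-\nu)\le\nu(1-\nu)\le\tfrac14<(1-c_n)(1-c_{n+1}).$$
It therefore suffices to prove that $\psi\ge2tz\max\{1,\sigma\}$. We use
$$2tz\le2(n+1)z=2\nu\left(\frac n{n+1}\right)^n\left(1-\frac{\nu-1}{n}\right)^n\le\nu e^{1-\nu}\le1.\tag{7}$$
Since $\mu\ge\nu$, there are three cases.

*Case 1: $\nu\ge1$.* By (7), $z/(1-nz)\le1/(n+2)$, so $1\le\sigma\le e^{(\nu-1)/(n+2)}$. Using $e^{\nu-1}\ge\nu$ and Lemma 3,
$$2tz\sigma\le\nu e^{-(\nu-1)(n+1)/(n+2)}\le\nu^{1/(n+2)}\le\mu^{1/t}\le\psi.$$

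*Case 2: $\nu<1\le\mu$.* Here $\sigma<1$ and $\psi\ge\mu^{1/t}\ge1\ge2tz$.

*Case 3: $\mu<1$.* Again $\sigma<1$. We have
$$\frac\psi\mu\ge\mu^{y-1}\ge1+(1-y)(1-\mu),\qquad \frac{2tz}{\mu}=\frac2{1+y}\left(1-\frac\mu{t+1}\right)^n.$$
For fixed $t$, the first right-hand side is affine in $\mu\in[0,1]$ and the second is convex. It is enough to compare them at the endpoints. At $\mu=0$ we have $2-y\ge2/(1+y)$, since $y\le1$. At $\mu=1$ we have $2(t/(t+1))^{n+1}\le2(t/(t+1))^t\le1$. ∎

## Appendix B: Proof of Lemma 6

Write $D=1/U_V=\beta^{-t}-t\alpha$. The relations $\alpha_G=\rho\alpha_B$ and $\beta_G^{-t}=\rho\beta_B^{-t}$ give $U_G=U_B/\rho$.

*The function $U_B$ decreases.* Take $V=B$. By Lemma 3,
$$D'=\beta^{-t}(b-\alpha)-\alpha^2+\alpha(1-\psi)(\beta^{-t}-\beta).$$
We have $b-\alpha>\alpha^2/2$, $\psi<1$ and $\beta^{-t}-\beta\ge(t+1)\alpha$. Hence
$$D'/\alpha^2>\tfrac12\beta^{-t}-1+(t+1)(1-\psi).\tag{8}$$
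Put $\xi=y\log\rho$ and $X=(t+1)\xi=\xi+\log\rho$. Since $\psi=\xi/(e^\xi-1)\le2/(2+\xi)$, the last term of (8) is at least $X/(2+\xi)$.

If $\xi>2$, that term exceeds $1$, so $D'>0$. If $\xi\le2$, it is at least $X/4$, and
$$\beta^{-t}\ge1+\frac{t\alpha}{\beta}=1+\frac{1-e^{-\xi}}{\xi}\cdot\frac{\log\rho}{\rho-1}\ge2-\frac X2.$$
The last step holds because the two factors lie in $[0,1]$ and are at least $1-\xi/2$ and $1-(\log\rho)/2$, respectively. So (8) again gives $D'>0$.

*The function $L_G$ increases.* Take $V=G$, and put $z=\alpha\beta^t$, $w=1-\beta^{t+1}$ and $\eta=y\Psi(\lambda(1+y))$. Differentiating in both the index and $\alpha$, with (3) and Lemma 3, gives
$$(1+z)(1-tz)(\log L_G)'=(\eta-b)\,[w+z(1-tz)]-\beta^t(b-\alpha)+z^2.\tag{9}$$
Since $\lambda>0$, the integral in Lemma 3 gives
$$\log(1+y)\le b\le\Psi(\lambda(1+y))\log(1+y).$$
For $0<y\le1$ it follows that $tb\ge\log2>1/2$ and
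$$\eta\ge\frac{by}{\log(1+y)}\ge b\sqrt{1+y}\ge b\left(1+\tfrac25y\right).$$
Also $w/\beta^t\ge e^{tb}-1>\frac54tb$. Therefore
$$(\eta-b)w>\tfrac12\beta^tb^2\ge\beta^t(b-\alpha),$$
where the last step uses $\alpha=1-e^{-b}\ge b-b^2/2$. The remaining terms of (9) are positive, so $L_G'>0$. ∎

## References

[1] S. Bikhchandani, D. Hirshleifer, and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *J. Polit. Econ.*, vol. 100, no. 5, pp. 992–1026, 1992.

[2] A. Banerjee, "A simple model of herd behavior," *Quart. J. Econ.*, vol. 107, pp. 797–817, 1992.

[3] A. Guarino, H. Harmgart, and S. Huck, "Aggregate information cascades," *Games Econ. Behav.*, vol. 73, 2011.

[4] H. Herrera and J. Hörner, "Biased social learning," *Games Econ. Behav.*, vol. 80, 2013.

[5] T. N. Le, V. G. Subramanian, and R. A. Berry, "Bayesian learning with random arrivals," *Proc. IEEE ISIT*, 2018.

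[6] P. Poojary and R. Berry, "Observational learning with fake agents," *Proc. IEEE ISIT*, 2020. Extended as "Impact of fake agents on information cascades," arXiv:2005.05518. Our description follows the conference version.

[7] S. Wu, P. Poojary, and R. Berry, "Observational learning with a budget," arXiv:2504.19396, 2025.
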